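# Minimax Estimation of the Linkage Measure of Multivariate Complete Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Kinon studied root-$n$ estimation of a copula-based measure of complete dependence of a $d$-dimensional response on a scalar predictor, and left open the estimation of the linkage-based measure of Boonmee and Tasena. We determine the minimax risk for the normalized squared $L^2$ version of the latter. The marginals are known. The copula density is bounded above and away from zero, has a bounded continuous derivative in the predictor, and is $s$-Hölder in the response, $0\le s\le1$. For each fixed $d\ge2$ and $m=d-1$, the root mean square risk has exact order
$$n^{-1/2}+n^{-4s/(4s+m)}+\big(n^{s}(\log n)^{s+m}\big)^{-(2+2s)/(2s+m)}.$$
Thus Kinon's smoothness assumption alone does not allow uniformly consistent estimation of this measure. For a bivariate response, the root-$n$ rate is attainable exactly when $s\ge(\sqrt5-1)/4$, which exceeds the classical threshold $1/4$.

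**MSC:** 62G05; 62C20; 62H20

**Keywords:** measure of complete dependence; linkage; Rosenblatt transform; minimax lower bound

## 1. Introduction

How accurately can a sample tell us the extent to which a random vector is a function of a random variable? For a scalar response, a standard measure is that of Dette, Siburg and Stoimenov [1], which is the population version of Chatterjee's coefficient [2]. Tasena and Dhompongsa [3] extended it to response vectors. Kinon [4] proposed a kernel estimator of this extension for known marginals. That paper states a root-$n$ limit theorem in every dimension, assuming only that the conditional distribution function has bounded continuous first derivatives. It closes by noting that the measures of [5, 6] call for different estimators.

In this work, we determine how far the root-$n$ rate extends to the $L^2$ measure of Boonmee and Tasena [6]. This measure replaces the copula by the linkage of [7], that is, it first applies the Rosenblatt transform to the response. We prove a minimax lower bound over Hölder classes of order $s\le1$ of copula densities bounded above and below. For known marginals, we also construct an estimator that attains the bound, including its logarithmic factor.

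To our knowledge, no minimax rate was known for this measure. The closest work is that of Griessenberger, Junker and Trutschnig [8], who consistently estimate a linkage-based measure with a vector predictor and a scalar response. More recently, Azadkia and Dette [9] studied the kernel estimator of [1] near independence, and Dette and Han [10] constructed efficient estimators of Chatterjee's and related measures. The difficulty here is different: the transform of the response consists of unknown conditional distribution functions.

Our rate has three terms. The first two are those of smooth integral functionals of an $m$-dimensional density [11, 12]. The third appears because the measure, although quadratic in the linkage, behaves like a functional with only $2+2s$ derivatives in the density. Rates governed by the smoothness of a functional are known in Gaussian models [13].

Several of our tools are borrowed. The lower bound uses priors with matching moments, as in the work on $L^r$ norms [14–16]. Multiresolution expansions with discarded high-resolution products come from [17, 18], and Taylor terms are estimated from independent subsamples as in [19]. The new ingredients are the oscillating copulas (3.1) and the use of the two-constants theorem to turn a real Fourier tail bound into bounds on all Taylor coefficients.

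Section 2 gives the definitions and Section 3 the results. Technical claims are proved in the appendix.

## 2. Preliminaries

Let $\mathbb I=[0,1]$, $d\ge2$, $m=d-1$ and $\Pi(v)=\prod_i v_i$. Points of $\mathbb I^{1+d}$ are written $(u,y)=(u,z,w)$ with $z\in\mathbb I^m$. Since the marginals are known, we take them to be uniform. Thus we observe $n$ independent copies of $(X,\vec Y)$, whose density $c$ is a copula density.

Put $\tau(u,v)=\mathbb P(\vec Y\le v\mid X=u)$ and $\upsilon(v)=\mathbb P(\vec Y\le v)$. The measure studied in [3, 4] is
$$\delta(\vec Y\mid X)=\frac{\iint(\tau-\upsilon)^2\,du\,dv}{\int\upsilon(1-\upsilon)\,dv}.$$

For a bounded function $f$ on $\mathbb I^{1+d}$ and $1\le i\le d+1$, let
$$M_if(y)=\int f(u,y_1,\dots,y_{i-1},t_i,\dots,t_d)\,du\,dt_i\cdots dt_d .$$
For $i\le d$, let $N_if(y)$ be the same integral restricted to $t_i\le y_i$, and put $\Psi_{f,i}=N_if/M_if$. Then $\Psi_c$ is the Rosenblatt transform, so $\Psi_c(\vec Y)$ is uniform on $\mathbb I^d$. The linkage is the distribution function of $(X,\Psi_c(\vec Y))$. The $L^2$ measure of [6], squared and normalized to $[0,1]$, is
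$$\zeta(c)=\delta\big(\Psi_c(\vec Y)\mid X\big).$$

For positive $f$, define $A_f(u,v)=\int f(u,y)1\{\Psi_f(y)\le v\}\,dy$ and
$$T(f)=\|A_f\|_2^2=\int f(u,y)f(u,y')K\big(\Psi_f(y),\Psi_f(y')\big)\,du\,dy\,dy', \tag{2.1}$$
where $K(v,v')=\prod_ik(v_i,v_i')$ and $k(x,x')=1-\max(x,x')$. Since $\int A_c\,du=\Pi$,
$$(2^{-d}-3^{-d})\,\zeta(c)=\|A_c-\Pi\|_2^2=T(c)-3^{-d}. \tag{2.2}$$

Two elementary facts will be used repeatedly. The first is the identity
$$\Psi_{f+g,i}-\Psi_{f,i}=\frac{N_ig-\Psi_{f,i}M_ig}{M_if+M_ig}. \tag{2.3}$$
The second is the *slope property*. If $1/(2B)\le f\le2B$, then $\Psi_{f,i}$ depends only on $y_1,\dots,y_i$, and as a function of $y_i$ it is a bijection of $\mathbb I$ with slope between $(2B)^{-2}$ and $(2B)^2$. In particular, the image of Lebesgue measure under $\Psi_f$ has a bounded density.

**Definition 2.1.** Fix $B>1$ and $0\le s\le1$. The class $\mathcal H_s$ consists of the continuous copula densities on $\mathbb I^{1+d}$ with continuous $\partial_uc$ such that
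$$B^{-1}\le c\le B,\qquad|\partial_uc|\le B,\qquad|c(u,y)-c(u,y')|\le B\,|y-y'|_\infty^s .$$
The last condition is void when $s=0$. The minimax risk is
$$\mathcal R_n(s)=\inf_{\hat\zeta}\sup_{c\in\mathcal H_s}\big(\mathbb E_c(\hat\zeta-\zeta(c))^2\big)^{1/2}.$$

On $\mathcal H_0$, all first partial derivatives of $\tau$ are continuous and bounded by $B$. Hence the smoothness assumption of [4, Theorem 3.1] holds uniformly on each of these classes.

We do not use that theorem, but it is easy to see that $\delta$ is root-$n$ estimable uniformly on $\mathcal H_0$. Let $\tau_n$ be the histogram estimator of $\tau$ with $\lceil n^{1/3}\rceil$ bins in $u$. Then $\mathbb E\|\tau_n-\tau\|_2^2=O(n^{-2/3})$, while $\langle\tau,\tau_n-\tau\rangle$ has mean $O(n^{-2/3})$ and variance $O(1/n)$. The function $\upsilon$ is estimated empirically, and the denominator of $\delta$ is bounded below.

Throughout, $\ell=\log n$ and $n$ is large. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,s,B$ unless a subscript indicates otherwise.

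For lower bounds we use the method of two fuzzy hypotheses [20, Section 2.7.4]. Suppose that two priors on $\mathcal H_s$ give laws of the sample at total variation distance at most $1/2$. Suppose also that, with prior probabilities tending to one, they place $\zeta$ in two half-lines at distance $\Delta_n$. Then $\mathcal R_n(s)\ge\Delta_n/C$.

## 3. Main Results

**Theorem 3.1.** *Fix $d\ge2$, $B>1$ and $0\le s\le1$, and let $m=d-1$. Then*
$$\mathcal R_n(s)\asymp\rho:=n^{-1/2}+n^{-4s/(4s+m)}+\big(n^{s}(\log n)^{s+m}\big)^{-(2+2s)/(2s+m)}.$$

The second term is $O(n^{-1/2})$ exactly when $4s\ge m$, and the third exactly when $4s^2+2s\ge m$. The third dominates the second when $s>0$ and $4s^2+ms<m$. This gives the following.

**Corollary 3.2.** *In the setting of Theorem 3.1:*

1. *No estimator of $\zeta$ is uniformly consistent on $\mathcal H_0$.*
2. *If $d=2$, then $\mathcal R_n(s)\asymp n^{-1/2}$ if and only if $s\ge(\sqrt5-1)/4$. For smaller $s>0$,*
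$$\mathcal R_n(s)\asymp n^{-2s(1+s)/(2s+1)}(\log n)^{-2(1+s)^2/(2s+1)}.$$
3. *If $d\ge3$, then $\mathcal R_n(s)\asymp n^{-1/2}$ if and only if $s\ge(d-1)/4$.*

### Proof of the lower bound

Divide $\mathbb I^m$ into cubes of side $h$, where $1/h$ is an integer. Let $\phi(z)=\prod_i\sin(2\pi z_i)$, and set $t(z)=\beta\theta_j\phi(z/h)$ on the $j$th cube, with $|\theta_j|\le1$. For a positive multiple $\omega$ of $\pi$, consider
$$c(u,z,w)=1+t(z)(1-2w)+b(2u-1)\cos(\omega w). \tag{3.1}$$
All its marginals are uniform, and $|t(z)-t(z')|\le C\beta\min(1,|z-z'|_\infty/h)$. Hence there is a small constant $b_0\le1/4$ such that $c\in\mathcal H_s$ and $c\ge1/2$ whenever $0\le\beta\le b_0h^s$ and $0\le b\le b_0\omega^{-s}$. Write $c_*$ for (3.1) with $t=0$.

Here $\Psi_c(z,w)=(z,\,w+t(z)w(1-w))$. Let $w(v,t)$ solve $w+tw(1-w)=v$, so that
$$w(v,t)=v-tv(1-v)+O(t^2). \tag{3.2}$$
Integrating (3.1) gives
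$$\|A_c-\Pi\|_2^2=\frac{b^2}{3\omega^2}\,I,\qquad I=\int_{\mathbb I}\int_{\mathbb I^m}\Big(\int_{z\le x}\sin\big(\omega\,w(v,t(z))\big)\,dz\Big)^2dx\,dv. \tag{3.3}$$
Each term of $\rho$ comes from one choice of the parameters.

*First term.* Take $t=0$ and $\omega=\pi$, so that $I=3^{-m}/2$. Compare $b=b_0/\pi$ with $b=b_0/\pi-n^{-1/2}$. The $\chi^2$ divergence between the laws of the sample is at most $\exp(1/3)-1<1$, and the values of $\zeta$ differ by order $n^{-1/2}$.

*Second term.* We may assume $4s<m$, since otherwise the first term dominates. Take $\omega=\pi$, $b=b_0/\pi$, $1/h=\lceil n^{2/(4s+m)}\rceil$ and $\beta=b_0h^s$. Compare $c_*$ with the prior under which the $\theta_j$ are independent uniform signs.

The integral $\lambda$ of $(c-c_*)^2/c_*$ over the set where $z$ lies in a given cube is the same for all cubes, and $\lambda\le2\beta^2h^m$. With $\theta'$ an independent copy of $\theta$,
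$$1+\chi^2=\mathbb E\Big(1+\lambda\sum_j\theta_j\theta_j'\Big)^n\le\exp(n^2\lambda^2h^{-m}/2)\le\exp(2b_0^4)<2 .$$

Expand $\sin(\pi w(v,t))=\sin\pi v+g_1(v)t+g_2(v)t^2+O(|t|^3)$. Only the cube containing $x$ contributes to $\int_{z\le x}t\,dz$, which is therefore $O(\beta h^m)$. Also $\int_{z\le x}t^2dz=2^{-m}\beta^2(\Pi(x)+O(h))$. For every choice of signs, it follows that
$$I-\tfrac12\,3^{-m}=2\cdot6^{-m}\beta^2\int g_2(v)\sin\pi v\,dv+O(\beta h^m+\beta^2h+\beta^3).$$
A change of variables and an integration by parts give
$$\int\sin(\pi v)\sin(\pi w(v,t))\,dv=\int\cos\big(\pi w+\pi tw(1-w)\big)\cos(\pi w)\,dw.$$
Comparing coefficients of $t^2$,
$$\int g_2(v)\sin\pi v\,dv=-\frac{\pi^2}2\int w^2(1-w)^2\cos^2(\pi w)\,dw<0 .$$
Since $h^m=o(\beta)$, for small $b_0$ the values of $\zeta$ are separated by order $\beta^2\asymp n^{-4s/(4s+m)}$. This includes the case $s=0$.

*Third term.* Let $s>0$. By (3.2), the perturbation $t$ shifts the phase of the wave in (3.3). We construct two indistinguishable priors. One leaves most cubes in phase, and the other makes the waves cancel.

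Take $1/h=\lceil(n/\ell)^{1/(2s+m)}\rceil$, $\beta=b_0h^s$ and $D=\lceil8\ell\rceil$. Claim 1 provides probability measures $\mu_0,\mu_1$ on $\{0\}\cup\{1/(4D)\le|\theta|\le1\}$ with the same first $D$ moments and
$$\mu_0\{0\}\ge2/3,\qquad\mu_1\{0\}=0 .$$
Under the $i$th prior, the $\theta_j$ are independent with law $\mu_i$. By Claim 2, the total variation distance between the laws of the sample tends to zero, uniformly over the allowed $b$ and $\omega$.

Let $\psi(x)=\int_{\mathbb I^m}\cos(x\phi(z))\,dz$ and $\bar\psi(x)=\sup_{|x'|\ge x}|\psi(x')|$. Under Lebesgue measure, $\phi$ has a symmetric absolutely continuous distribution. Hence $\bar\psi(x)\to0$ as $x\to\infty$, and we can fix a constant $\lambda_0>0$ with
$$\int_{\mathbb I}\bar\psi(\lambda_0v(1-v))\,dv\le1/36 .$$
Let $\omega$ be the least multiple of $\pi$ with $\omega\beta\ge4\lambda_0D$, and let $b=b_0\omega^{-s}$.

Since $\omega\beta^2\to0$, the remainder in (3.2) changes $I$ by $o(1)$. After it is dropped, a cube contained in $\{z\le x\}$ contributes
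$$h^m\sin(\omega v)\,\psi(\omega\beta\theta_jv(1-v))$$
to the inner integral of (3.3). These contributions are independent, with total variance at most $h^m$. The cubes cut by the boundary of $\{z\le x\}$ have total volume $O(h)$. Therefore, under the $i$th prior,
$$3^mI=\int\sin^2(\omega v)\Big(\int\psi(\omega\beta\theta v(1-v))\,d\mu_i(\theta)\Big)^2dv+o_P(1).$$

The inner integral differs from $\mu_i\{0\}$ by at most $\bar\psi(\lambda_0v(1-v))$. So the main term is within $1/18$ of $\mu_i\{0\}^2/2$. It is at least $1/6$ for $i=0$ and at most $1/18$ for $i=1$. By (3.3), the values of $\zeta$ are separated by order
$$b^2\omega^{-2}\asymp(\beta/\ell)^{2+2s},$$
which is the third term of $\rho$. ∎

### Proof of the upper bound

The case $s=0$ is trivial. The classes decrease with $s$, and $\rho\asymp n^{-1/2}$ when $s=m/3$. So we may assume $0<s\le m/3$. By (2.2), it suffices to estimate $T(c)$.

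*Step 1: parameters.* Let $\gamma\in(0,1)$ be a small constant, to be chosen last. Choose powers of two $h,\eta,\Omega_0,\Omega$, and define $\epsilon,L,J$, so that
$$h\asymp(\ell/n)^{1/(2s+m)},\qquad\epsilon=h^s,\qquad\eta=2^{-L}h\asymp\rho^{1/(2s)},$$
$$J=\lceil\rho^{-1/2}\rceil,\qquad\Omega_0\asymp\epsilon^{-1/2},\qquad\Omega\asymp\gamma\rho^{-1/(2+2s)}.$$
Then $\rho=\epsilon^{a+o(1)}$, where
$$a=\min\Big\{1+\frac m{2s},\ \frac{8s+4m}{4s+m},\ 2+2s\Big\},\qquad2<a<\min(4,2+4s). \tag{3.4}$$
Together with the definition of $\rho$, this yields
$$\epsilon^2\asymp\frac{\ell}{nh^m},\quad L\asymp\ell,\quad\eta^{-m}\le Cn^2\rho^2,\quad\Omega_0\le\Omega\le\frac{C\gamma\ell}{\epsilon},\quad J\Omega\le\epsilon^{-3}\le h^{-m}\le n. \tag{3.5}$$

*Step 2: an analytic approximation.* On $\mathbb I^2$,
$$k(x,x')=\frac23-\frac{x^2+x'^2}2+\sum_{j\ge1}\frac{2\cos(\pi jx)\cos(\pi jx')}{\pi^2j^2}. \tag{3.6}$$
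Let $k_\omega$ be this expression with the sum restricted to $j\le\omega$. Define $K_\omega$ and $T_\omega$ by using $k_\omega$ in (2.1).

For $0\le l\le L$, let $P_l$ average over boxes with side $1/J$ in $u$, side $2^{-l}h$ in each coordinate of $z$, and side $\eta$ in $w$. Put $Q_0=P_0$, $Q_l=P_l-P_{l-1}$ and $c_l=Q_lc$. Then
$$\|c_0-c\|_\infty\le C\epsilon,\qquad\|c_l\|_\infty\le C\epsilon2^{-sl}\ \ (l\ge1),\qquad\|P_Lc-c\|_\infty\le C\rho^{1/2}. \tag{3.7}$$
Claims 3 and 4 give
$$|T_\Omega(P_Lc)-T(c)|\le C_\gamma\rho. \tag{3.8}$$

*Step 3: discarding coefficients.* Split $T_\Omega$ into the *low part* $T_{\Omega_0}$ and the *high part* $T_\Omega-T_{\Omega_0}$. Evaluate each part at
$$f_{t,x}=c_0+t\sum_{l=1}^Lx^lc_l,$$
and expand it in monomials $t^px^q$. Note that $f_{1,1}=P_Lc$. For a constant $\vartheta\in(0,1)$, *keep* the coefficient of $t^px^q$

- in the low part, if $p\le2$ or $q\le\vartheta L$;
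- in the high part, if $p\le1$, or $q\le\vartheta L$, or both $p=2$ and $q\le2\vartheta L$.

Let $T^\#$ be the sum of all kept coefficients. By Claim 5, we can fix $\vartheta$ so that, for all small $\gamma$,
$$|T^\#-T_\Omega(P_Lc)|\le\rho. \tag{3.9}$$

*Step 4: expansion around a pilot.* Write $\|g\|_*=\max_i\|N_ig\|_\infty$. This also bounds $\|M_ig\|_\infty$ for $i\le d$. Let $\tilde c$ be the histogram obtained by applying $P_0$ to the empirical measure of the first half of the sample.

Each $N_i\tilde c(y)$ is an average of independent variables in $[0,h^{-m}]$ with mean $N_ic_0(y)\le B$. As a function of $y$, it is piecewise constant in $y_1,\dots,y_{i-1}$ and piecewise linear in $y_i$. Bernstein's inequality and a union bound over polynomially many points therefore give $\|\tilde c-c_0\|_*\le C\epsilon$ with probability at least $1-1/n$.

Let $\hat c$ minimize $\|f-\tilde c\|_*$ among all $f=P_0f$ with $B^{-1}\le f\le B$, breaking ties by least $L^2$ norm. On the event above,
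$$\|\hat c-c_0\|_*\le C\epsilon. \tag{3.10}$$
From now on we condition on the first half of the sample and assume (3.10).

By Claim 6, each of the two parts, evaluated at $f$ with $\|f-\hat c\|_*\le1/(2B)$, is a series $\sum_\alpha\mathcal M_\alpha(f,f;f-\hat c,\dots,f-\hat c)$ of multilinear forms
$$\mathcal M_\alpha(f_1,f_2;f_3,\dots,f_{r+2})=\int G_\alpha(y,y')F(u,y)F'(u,y')\,du\,dy\,dy',$$
$$F=f_1\prod_{j\in E}\Lambda_jf_j,\qquad F'=f_2\prod_{j\in E'}\Lambda_jf_j. \tag{3.11}$$
Here $r=r(\alpha)$, the sets $E,E'$ partition $\{3,\dots,r+2\}$, and each $\Lambda_j$ is some $N_i$ or $M_i$ with $i\le d$. The kernel $G_\alpha$ is determined by $\hat c$. It has operator norm at most $W_\alpha$ on $L^2(\mathbb I^d)$ and Hilbert–Schmidt norm at most $\Omega^{1/2}W_\alpha$. Boundedly many $\alpha$ have $r\le2$, and these have $W_\alpha\le C$. The others satisfy
$$\sum_{r(\alpha)\ge3}W_\alpha t^{r(\alpha)-2}\le C\omega_*t\exp(C\omega_*t)\qquad(0<t\le1/(2B)), \tag{3.12}$$
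where $\omega_*=\Omega_0$ for the low part and $\omega_*=\Omega$ for the high part.

A *term* is a form $\mathcal M_\alpha$ together with a level $l_j\in\{0,\dots,L\}$ for each of its $r+2$ slots. Its value is obtained by putting $c_{l_j}$ in slot $j$, except that a slot $j\ge3$ of level zero receives $c_0-\hat c$. Let $p$ be the number of positive levels and let $q=\sum_jl_j$.

By (3.7) and (3.10), the terms belonging to $\alpha$ have total absolute value at most $CW_\alpha(C\epsilon)^r$. Substituting $f=f_{t,x}$ thus shows that $T^\#$ is the sum of the terms whose pair $(p,q)$ is kept. Put $R=\lceil2\log_2n\rceil$. By (3.5) and (3.12), the terms with $r>R$ contribute at most $C2^{-R}n^{C\gamma}$, which is at most $C/n$ for small $\gamma$.

*Step 5: the estimator.* For each $r\le R$, form $r+2$ disjoint groups of size $n_r=\lfloor n/(2r+4)\rfloor$ from the second half of the sample. In each kept term with $r(\alpha)=r$, replace $c_{l_j}$ by $Q_{l_j}\mathbb P_j$, where $\mathbb P_j$ is the empirical measure of the $j$th group. Let $\hat T$ be the sum of these estimated terms over both parts.

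Each estimated term is conditionally unbiased, by multilinearity and independence. By (3.8) and (3.9), the conditional bias of $\hat T$ is at most $C_\gamma\rho$. By Claim 7, its conditional standard deviation is at most $C\rho$ when $\gamma$ is small. Fix such a $\gamma$, and let $\hat\zeta$ be $(\hat T-3^{-d})/(2^{-d}-3^{-d})$ truncated to $[0,1]$. Failure of (3.10) adds at most $1/n\le\rho^2$ to the mean square error. ∎

## 4. Conclusion and Discussion

The measures $\delta$ and $\zeta$ differ only by a transformation of the response, yet their estimation problems differ sharply. On $\mathcal H_0$, the first is root-$n$ estimable in every fixed dimension, while the second admits no uniformly consistent estimator. Theorem 3.1 gives the exact order of the risk for $\zeta$ at each Hölder order $s\le1$. Since $B>1$ is arbitrary, the lower bound holds arbitrarily close to independence. It also holds, a fortiori, when the marginals are unknown.

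The upper bound uses known marginals and knowledge of $s$ and $B$. Its estimator is designed to prove sharpness and is not proposed for computation. We have not treated $s>1$, limiting distributions, the other $L^p$ measures of [6], or the measures of [5].

## Appendix

**Claim 1.** *Let $D\ge1$ and $\Theta=\{1/(4D)\le|\theta|\le1\}$. There are probability measures $\mu_0,\mu_1$ on $\{0\}\cup\Theta$ with the same first $D$ moments, $\mu_0\{0\}\ge2/3$ and $\mu_1\{0\}=0$.*

*Proof.* Let $P$ be a polynomial of degree at most $D$, with supremum norm $\|P\|$ on $[-1,1]$. Bernstein's inequality $|P'(\theta)|\le D\|P\|/\sqrt{1-\theta^2}$ gives $\|P\|\le\sup_\Theta|P|+\|P\|/\sqrt{15}$. Hence $|P(0)|\le2\sup_\Theta|P|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $\Theta$, of total variation at most $2$, with $\int P\,d\nu=P(0)$ for all such $P$. Taking $P=1$ gives $\nu_+(\Theta)=1+\nu_-(\Theta)\le3/2$. Set $\mu_0=(\delta_0+\nu_-)/\nu_+(\Theta)$ and $\mu_1=\nu_+/\nu_+(\Theta)$, where $\delta_0$ is the point mass at zero. ∎

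**Claim 2.** *The two priors used for the third term give laws of the sample at total variation distance at most $h^{-m}n^{-5/2}$.*

*Proof.* Every cube has probability $h^m$, whatever $\theta$ is. Condition on the cube containing each observation. The data in different cubes are then independent under both mixtures.

In a cube with $n_j$ observations $\xi_i$, the likelihood ratio with respect to $c_*$ is $\prod_i(1+\theta_jg(\xi_i))$, where $g=\beta\phi(z/h)(1-2w)/c_*$. Under $c_*$ conditioned on the cube, $g$ is centered and $|g|\le2\beta$. The products of $g(\xi_i)$ over distinct subsets of the observations are orthogonal. Since the first $D$ moments agree, the two mixed likelihood ratios have squared $L^2$ distance at most
$$4\sum_{i>D}\binom{n_j}i(4\beta^2)^i.$$
Now $\mathbb E\binom{n_j}i\le(nh^m)^i/i!$ and $4nh^m\beta^2\le\ell$. So the expectation of this bound is at most
$$4\sum_{i>D}\ell^i/i!\le4\exp(3\ell-D)\le4n^{-5}.$$
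Apply the Cauchy–Schwarz inequality and sum the total variation distances over the cubes. ∎

**Claim 3.** *Let $c\in\mathcal H_s$, and let $f$ be real with $\|f-c\|_\infty\le e\le1/(2B)$. For every integer $\omega\ge1$,*
$$|T(f)-T_\omega(f)|\le C\omega^{-2}(\omega^{-s}+e)^2.$$

*Proof.* Write
$$K-K_\omega=\sum_{i=1}^d\Big(\prod_{j<i}k_\omega(v_j,v_j')\Big)(k-k_\omega)(v_i,v_i')\int1\{v_{>i}\le t\}\,1\{v_{>i}'\le t\}\,dt,$$
where $t$ ranges over $\mathbb I^{d-i}$. Insert the $i$th summand in (2.1), and fix $u,t,y_{<i},y_{<i}'$. The first product is then a bounded constant.

Integrate over $y_{>i}$ and substitute $x=\Psi_{f,i}(y)$ for $y_i$. Do the same with the primed variables. What remains is $\iint(k-k_\omega)(x,x')\varphi(x)\tilde\varphi(x')\,dx\,dx'$, where
$$\varphi(x)=\frac{M_if(y)}{M_{i+1}f(y)}\int f(u,y)\,1\{\Psi_{f,>i}(y)\le t\}\,dy_{>i}$$
and $\tilde\varphi$ is its primed counterpart.

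A change of at most $1/\omega$ in $x$ changes $y_i$ by at most $C/\omega$. It therefore changes $f$, $M_{i+1}f$ and each $\Psi_{f,j}$ with $j>i$ by at most $C(\omega^{-s}+e)$. By the slope property, the indicator changes on a set of $y_{>i}$ of measure at most $C(\omega^{-s}+e)$. So $\varphi$ changes by at most $C(\omega^{-s}+e)$.

Apply Jackson's inequality in $L^2$ to the even periodic extension of $\varphi$. It shows that the cosine coefficients of index greater than $\omega$ have sum of squares at most $C(\omega^{-s}+e)^2$. The same holds for $\tilde\varphi$. The claim follows from (3.6) and the Cauchy–Schwarz inequality. ∎

**Claim 4.** $|T(P_Lc)-T(c)|\le C\rho$.

*Proof.* Let $g=P_Lc-c$, so that $\|g\|_\infty\le C\rho^{1/2}$. By (2.3) and the slope property, $\|A_{c+g}-A_c\|_\infty\le C\rho^{1/2}$. Hence
$$T(c+g)-T(c)=2\langle A_c,A_{c+g}-A_c\rangle+O(\rho).$$

Put $\kappa(u,v)=\int_{t\ge v}A_c(u,t)\,dt$, so that $\langle A_c,A_f\rangle=\int f\,\kappa(u,\Psi_f)$. The function $A_c$ is Lipschitz in $u$ because $|\partial_uc|\le B$, and in $v$ by the slope property. So $\kappa$ and $\nabla_v\kappa$ are Lipschitz. By Taylor's formula and (2.3),
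$$\langle A_c,A_{c+g}-A_c\rangle=\int g\,\kappa(u,\Psi_c)+\sum_i\int H_i\,(N_ig-\Psi_{c,i}M_ig)\,dy+O(\rho),$$
where $H_i=(M_ic)^{-1}\int c\,\partial_{v_i}\kappa(u,\Psi_c)\,du$ is bounded and $s$-Hölder.

By Fubini's theorem, the part that is linear in $g$ equals $\int g\chi$, with
$$\chi(u,y)=\kappa(u,\Psi_c(y))+\sum_i\int H_i(y_{<i},t_{\ge i})\big(1\{y_i\le t_i\}-\Psi_{c,i}(y_{<i},t_i)\big)\,dt_{\ge i}.$$
This function is Lipschitz in $u$ and $s$-Hölder in $y$. It thus oscillates by at most $C\rho^{1/2}$ on each box of $P_L$. Since $g$ has mean zero on each box, $|\int g\chi|\le C\rho$. ∎

**Claim 5.** *There is $\vartheta\in(0,1)$ such that (3.9) holds for every sufficiently small $\gamma$ and all large $n$.*

*Proof.* Let $\Delta_1=T_1$ and $\Delta_\omega=T_\omega-T_{\omega/2}$ for $\omega=2,4,\dots,\Omega$. We first show that, for *complex* $g$ with $\|g\|_\infty\le e\le1/(4B\ell)$,
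$$|\Delta_\omega(c+g)|\le C\ell^2\omega^{-2-2s}\exp(C\omega e). \tag{A.1}$$

The function $\varphi(\lambda)=\Delta_\omega(c+\operatorname{Re}g+\lambda\operatorname{Im}g)$ is holomorphic on $|\lambda|\le\ell$. By (2.3) and (3.6), it is bounded there by $U_1=C\exp(C\omega\ell e)$. On the real diameter, Claim 3 bounds it by
$$U_0=C\ell^2\omega^{-2-2s}(1+\omega e)^2,$$
a bound that is trivial for $\omega=1$.

In the upper half-disc, the harmonic measure of the arc seen from $\mathrm i$ is $\varpi=\frac4\pi\arctan(1/\ell)\le2/\ell$. The two-constants theorem, that is, subharmonicity of $\log|\varphi|$, gives $|\varphi(\mathrm i)|\le U_0^{1-\varpi}U_1^{\varpi}$. Since $\omega\le n$, we have $U_0^{-\varpi}\le C$. This proves (A.1).

Now put $t_\omega=\max\{2,(\omega\epsilon\ell^2)^{-1}\}$. For $|t|\le t_\omega$ and $|x|\le2^{\vartheta s}$, (3.7) gives $\|f_{t,x}-c\|_\infty\le e:=C_\vartheta t_\omega\epsilon$. Here $e=o(1/\ell)$ and $\omega e\le C_\vartheta(\gamma\ell+1)$. By (A.1) and Cauchy's estimates, the coefficient of $t^px^q$ in $\Delta_\omega(f_{t,x})$ has modulus at most
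$$C_\vartheta\,\ell^2n^{C_\vartheta\gamma}\,\omega^{-2-2s}\,t_\omega^{-p}\,2^{-\vartheta sq}.$$
In particular, the series converges absolutely at $t=x=1$. There are two kinds of discarded coefficients.

The first kind has $p\ge3$ and $q>\vartheta L$. Let $a'=\min(3,2+2s)$. Then $t_\omega^{-3}\le(\omega\epsilon\ell^2)^{a'}$, so $\omega^{-2-2s}t_\omega^{-3}\le\ell^6\epsilon^{a'}$. Summing over $p$, $q$ and the $O(\ell)$ values of $\omega$ gives at most
$$C_\vartheta\,\ell^9n^{C_\vartheta\gamma}\,\epsilon^{a'}2^{-\vartheta^2sL}.$$

The second kind has $p=2$, $q>2\vartheta L$ and $\omega>\Omega_0$. Then $\omega^{-2-2s}t_\omega^{-2}\le C\ell^4\epsilon^{2+s}$, and the total is at most
$$C_\vartheta\,\ell^7n^{C_\vartheta\gamma}\,\epsilon^{2+s}2^{-2\vartheta^2sL}.$$

Recall that $\epsilon2^{-sL}\asymp\rho^{1/2}$. Thus $\epsilon^{a'}2^{-sL}\asymp\epsilon^{a'-1}\rho^{1/2}$ and $\epsilon^{2+s}2^{-2sL}\asymp\epsilon^s\rho$. By (3.4), both are smaller than $\rho$ by a fixed power of $n$. Since $L\asymp\ell$, it suffices to take $\vartheta$ close to one and then $\gamma$ small. ∎

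**Claim 6.** *Each of the two parts has an expansion (3.11) with the bounds stated in Step 4.*

*Proof.* The systems $\{\sqrt2\cos\pi jx\}$ and $\{\sqrt2\sin\pi jx\}$ are each orthonormal on $\mathbb I$. By (3.6), a partial derivative of $k_\omega$ of total order $j$ therefore has operator norm at most $C(\pi\omega)^{(j-2)_+}$ and Hilbert–Schmidt norm at most $C(\pi\omega)^{(j-3/2)_+}$. Taking tensor products gives the same bounds for $K_\omega$. With $\omega=\omega_*$, they hold for the kernel of either part. By the slope property, composing both arguments with $\Psi_{\hat c}$ increases these norms by at most a constant factor.

The kernel is entire, so we may expand it in its Taylor series at $(\Psi_{\hat c}(y),\Psi_{\hat c}(y'))$. With $g=f-\hat c$, (2.3) expresses the increments as
$$\Psi_{f,i}-\Psi_{\hat c,i}=\frac{N_ig-\Psi_{\hat c,i}M_ig}{M_i\hat c}\sum_{j\ge0}\Big(-\frac{M_ig}{M_i\hat c}\Big)^j.$$
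This series has two monomials of each degree $r\ge1$ in $(N_ig,M_ig)$, with coefficients bounded by $B^r$.

Multiply everything out and let $\alpha$ index the resulting monomials. The series converges absolutely and uniformly for $\|g\|_*\le1/(2B)$, and inserting it in (2.1) gives (3.11). Each $G_\alpha$ is a Taylor coefficient of the kernel, multiplied by a bounded function of $y$ and a bounded function of $y'$. Multiplying the corresponding bounds defines $W_\alpha$, and
$$\sum_\alpha W_\alpha t^{r(\alpha)}=C\sum_{j\ge0}\frac{(\pi\omega_*)^{(j-2)_+}}{j!}\Big(\frac{4dBt}{1-Bt}\Big)^j .$$
The assertions for $r\le2$ are immediate. To degrees $r\ge3$, the summands with $j\le2$ contribute $O(t^3)$, and those with $j\ge3$ contribute at most $C\omega_*t^3\exp(C\omega_*t)$. This is (3.12). ∎

**Claim 7.** *Fix $\vartheta\in(0,1)$. For sufficiently small $\gamma$, conditionally on any first half-sample satisfying (3.10), the standard deviation of $\hat T$ is at most $C\rho$.*

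*Proof.* *One term.* In an estimated term, the factors of $F$ and $F'$ in (3.11) are independent random functions of $\xi=(u,z,w)$. Let $b_j$ be the supremum norm of the mean of factor $j$, and put $h_j=2^{-l_j}h$.

Up to a nonrandom shift, factor $j$ at $\xi$ equals $\langle\lambda_\xi,Q_{l_j}\mathbb P_j\rangle$. Here $\lambda_\xi\ge0$ represents, on the range of $P_{l_j}$, the functional $f\mapsto f(\xi)$ if $j\le2$, and $f\mapsto\Lambda_jf(y)$ if $j\ge3$. For every $\varphi\in L^2$,
$$\operatorname{Var}\langle\varphi,Q_{l_j}\mathbb P_j\rangle\le B\|\varphi\|_2^2/n_r .$$
So the covariance kernel of factor $j$ is at most $(B/n_r)\Gamma_j$ in the positive semidefinite order, where $\Gamma_j(\xi,\xi')=\langle\lambda_\xi,\lambda_{\xi'}\rangle\ge0$.

Write $\sim$ for lying in the same cube of side $h_j$. If $j\le2$, then $\int\Gamma_j\,du'dw'=h_j^{-m}1\{z\sim z'\}$. If $\Lambda_j$ is $N_i$ or $M_i$, then $\Gamma_j\le h_j^{-(i-1)}1\{y_{<i}\sim y_{<i}'\}$. In both cases, the right side is at most $h_j^{-m}$ and has integral one in $z'$. Hence, for a nonempty set $S$ of factors of $F$,
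$$\sup_\xi\int\prod_{j\in S}\Gamma_j\,d\xi'\le\Big(\min_{j\in S}h_j^m\Big)\prod_{j\in S}h_j^{-m}.$$

Split each factor into its mean and its centered part. The products with different sets $S$ of centered factors are uncorrelated. The Schur product theorem and the Schur test now give $\operatorname{Var}\langle\varphi,F\rangle\le\sigma^2\|\varphi\|_2^2$ and $\|\mathbb EF\|_\infty\le\mu$, where
$$\sigma^2=\sum_{S\ne\emptyset}\Big(\min_{j\in S}h_j^m\Big)\prod_{j\in S}\frac B{n_rh_j^m}\prod_{j\notin S}b_j^2,\qquad\mu=\prod_jb_j, \tag{A.2}$$
and $j$ runs over the factors of $F$. Define $\sigma',\mu'$ in the same way for $F'$.

Both $F$ and $F'$ are constant in $u$ on each of the $J$ intervals. So the estimated term is $\langle F,\mathcal GF'\rangle$, where $\mathcal G$ is the tensor product of $G_\alpha$ and a projection of rank $J$. This operator has norm at most $W_\alpha$ and squared Hilbert–Schmidt norm at most $J\Omega W_\alpha^2$. By independence of $F$ and $F'$,
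$$\operatorname{Var}\langle F,\mathcal GF'\rangle\le W_\alpha^2\big(\sigma^2\mu'^2+\mu^2\sigma'^2+J\Omega\,\sigma^2\sigma'^2\big). \tag{A.3}$$

Call slot $j$ *small* if $j\ge3$ or $l_j>0$, and let $\nu$ be the number of small slots. Then $\nu\ge\max(r,p)$. Small slots have $b_j\le C\epsilon$, and the others have $b_j\le B$. Since $r\le R$, we also have $B/(n_rh_j^m)\le C\epsilon^22^{ml_j}$.

Put $q^-=\sum_jl_j-\max_jl_j$. By (A.2), (A.3) and $J\Omega h^m\le1$, the variance is at most $C^{r+1}W_\alpha^2\epsilon^{2\nu}h^m2^{mq^-}$. By (3.5), $\epsilon^4h^m2^{mL}\le C\ell^2\rho^2$. The standard deviation of the estimated term is therefore at most
$$C^{r+1}W_\alpha\,\epsilon^{\nu-2}\,2^{-m(L-q^-)/2}\,\ell\rho. \tag{A.4}$$

*Leading terms.* Consider the terms with $\nu\le2$ in the low part and those with $\nu\le1$ in the high part. All of them are kept, and they have $n_r\asymp n$. Fix $\alpha$ and the set of slots with positive level, and sum over those levels. This produces boundedly many forms, in each of which at most two slots carry $(P_L-P_0)\mathbb P_j$ and the remaining slots have level zero.

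The derivation of (A.2) and (A.3) applies to these forms, with $h_j=\eta$ in the summed slots. A side with at most one summed slot has $\sigma^2\le C/n$. A side with two has $\sigma^2\le C(n^{-1}+\eta^{-m}n^{-2})\le C\rho^2$. Since $J\Omega\le n$, each form has variance at most $C\rho^2$.

*Remaining terms.* For a given $\alpha$ and any fixed $\iota>0$, the number of kept level assignments is at most
$$((r+2)L+1)^2+\binom{L+r+2}{r+2}\le C_\iota^{r+1}n^\iota .$$
Here we used $L\le C\ell$ and $\binom{L+j}j\le(1+x)^{L+j}x^{-j}$ with $x>0$ small. We now add the standard deviations, using (A.4) and (3.12).

In the low part, the remaining kept terms have $\nu\ge\max(r,3)$ and $q^-\le L$. Since $\Omega_0\epsilon\asymp\epsilon^{1/2}$, their total is at most
$$C_\iota\,n^\iota\,\epsilon^{1/2}\,\ell\rho .$$
In the high part, they have $\nu\ge\max(r,2)$ and $q^-\le\vartheta L$. Since $\Omega\epsilon\le C\gamma\ell$, their total is at most
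$$C_\iota\,n^{\iota+C_\iota\gamma}\,2^{-m(1-\vartheta)L/2}\,\ell\rho .$$
Both $\epsilon^{1/2}$ and $2^{-m(1-\vartheta)L/2}$ are bounded by fixed negative powers of $n$. Choosing $\iota$ small, and then $\gamma$ small, makes both totals $o(\rho)$. ∎
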